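\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1}.}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Matrix Hautus Test for the Approximate Controllability of Linear
Stochastic Differential Equations in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $dX=(AX+Bu)\,dt+CX\,dW$ in a Hilbert space, where $A$
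is self-adjoint and the pair $(A,C)$ is coercive. Goreac (2009) showed that a
Hautus test with two scalar parameters is necessary for approximate
controllability. We replace the scalars by square matrices of arbitrary size.
The resulting test is still necessary. When $A$ has compact resolvent, we prove
that it is also sufficient, at every time, in each of three cases: $C$ is
scalar up to an operator of finite rank; $B$ has finite rank and satisfies
Carleman's condition; $B$ has finite rank and $C$ is analytic with respect to
$A$. No bound on the size of the matrices is possible. The first case is
optimal for one Brownian motion and bounded $C$: for every other $C$ there are
$A$ and $B$ which pass the test and whose minimal time of approximate
controllability is any prescribed element of $(0,\infty]$.
\end{abstract}

\section{Preliminaries}

Our subject is the controlled equation
\begin{equation}\label{sde}
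dX_t^{x,u}=(AX_t^{x,u}+Bu_t)\,dt+CX_t^{x,u}\,dW_t,\qquad X_0^{x,u}=x\in H,
\end{equation}
in a real Hilbert space $H$. It is \emph{approximately controllable at time
$T$} if, for each $x$, the final states $X_T^{x,u}$ are dense in
$L^2(\Omega,\mathcal F_T;H)$. It is \emph{approximately null-controllable at
time $T$} if, for each $x$, their closure contains $0$.

For $C=0$ these properties can be read on eigenvectors. In finite dimensions
this is the test of Hautus \cite{ha}. If $A$ is self-adjoint, bounded above and
has compact resolvent, Fattorini \cite{fa} proved that approximate
controllability holds, at any time, exactly when $\Ker B^*$ contains no
eigenvector of $A$.

With noise and $\dim H<\infty$, Buckdahn, Quincampoix and Tessitore \cite{bqt}
showed that the only obstruction is a nonzero subspace $V\subset\Ker B^*$ which
is strictly invariant, that is, $A^*V\subset V+C^*V$. Goreac \cite{g1} allowed
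the control to enter the noise. L\"u and Wang \cite{lw2} treated several
Brownian motions and exact null-controllability. A Hautus criterion for the
exact controllability of finite dimensional systems with a backward structure
is due to Sun \cite{su}.

In infinite dimensions, S\^{\i}rbu and Tessitore \cite{st} described
null-controllability by singular Riccati equations. For the heat equation with
a localized control there are positive results when the noise coefficient is
constant in space (L\"u \cite{lu}) or analytic on a torus (L\"u and Wang
\cite{lw1}; see also \cite{hp,liw}). Huang and Liu \cite{hl} showed that
null-controllability can fail for a smooth coefficient. The work closest to
ours is Goreac \cite{g2}. For self-adjoint $A$ and one Brownian motion, Theorem
2 of that paper states that approximate controllability at all times implies
\begin{equation}\label{scalar}
|B^*y|+|(A+\lambda C^*-\alpha I)y|>0\qquad\text{for }y\neq0,
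\end{equation}
for negative $\alpha$ and for those real $\lambda$ which preserve a joint
dissipativity condition. We know of no converse statement for the abstract
equation in infinite dimensions.

Here we let $\lambda$ and $\alpha$ be matrices. For one Brownian motion the
test becomes
\[
AP+C^*P\Lambda=PM,\quad B^*P=0\quad\Longrightarrow\quad P=0,
\]
where $P$ maps $\R^n$ into $H$, and $\Lambda$, $M$ are $n\times n$ matrices.
Its necessity (Theorem \ref{nec}) follows by the argument of \cite{bqt}. Our
main result, Theorem \ref{main}, is the converse. It requires $A$ to have
compact resolvent, together with one of three hypotheses: $C$ is scalar up to
finite rank, with $B$ arbitrary; $B$ has finite rank and satisfies Carleman's
condition, with $C$ merely coercive; or $B$ has finite rank and $C$ is analytic
with respect to $A$. In these cases we also identify the states that can be
steered approximately to zero, and they do not depend on the horizon. Theorem
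\ref{sharp} shows that none of the three finite rank requirements can be
dropped.

The finite dimensional proofs use a decreasing sequence of subspaces that
becomes stationary, and then solve the dual equation forward in time. Neither
step is available for a parabolic equation. We have instead to produce a
\emph{finite dimensional} strictly invariant subspace out of an arbitrary
unobservable solution. For this we regard $C^*Z$ as the input of a
deterministic system and prove that the root vectors of its zero dynamics are
complete. A fixed point argument then places $Z$ in the span of finitely many
of the root vectors that it generates. Controlled invariance and zero dynamics
in Hilbert spaces are studied in \cite{zw,mr}. The use of M.~G.~Krein's theorem
to prove completeness is classical; see \cite{by} for singular rank one
perturbations.

Section 2 fixes the notation and the assumptions. Section 3 describes the
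unobservable solutions of the dual equation. Section 4 contains the test and
its proof. Section 5 shows that a positive minimal time can occur outside our
hypotheses, and ends with three examples.

\section{Introduction}

Let $H,U,\Xi$ be separable real Hilbert spaces, with $\dim H=\infty$. Let $W$
be a cylindrical Wiener process on $\Xi$ and $(\mathcal F_t)$ its augmented
natural filtration. We fix an orthonormal basis $(\omega_k)$ of $\Xi$ and
denote the coordinates of $W$ by $\beta^k$. Controls are progressively
measurable elements of $L^2(\Omega\times(0,T);U)$. For a subspace $V\subset H$,
we write $V^\Xi$ for the space of Hilbert--Schmidt operators from $\Xi$ to $H$
with range in $V$. Thus $V^\Xi=V$ for one Brownian motion. The letter $K$ stands
for constants that may change from line to line.

The following assumption is always in force.

\medskip\noindent\textbf{(A1)} \emph{$A$ is self-adjoint, $A\le-I$, and
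$B\in\mathcal L(U,H)$. Put $L=(-A)^{1/2}$ and let $H_s$, $s\in\R$, be the
Hilbert scale with norms $|x|_s=|L^sx|$. Then $C\in\mathcal L(H_1,H^\Xi)$, and
there are $a\in(0,2)$ and $a'\ge0$ with}
\[
|Cx|^2\le a|x|_1^2+a'|x|^2,\qquad x\in H_1 .
\]

The bound $A\le-I$ is a normalization, since multiplying the state by $e^{-Kt}$
replaces $A$ by $A-KI$. After this shift, the operators in Theorem 2 of
\cite{g2} satisfy (A1). We regard $A$ as a map from $H_1$ to $H_{-1}$ and $C^*$
as a map from $H^\Xi$ to $H_{-1}$, and we put $C_kx=(Cx)\omega_k$. Equation
\eqref{sde} has a unique adapted solution in
\[
\mathcal X_T=L^2(\Omega;C([0,T];H))\cap L^2(\Omega\times(0,T);H_1),
\]
and It\^o's formula for $|\cdot|^2$ is valid for It\^o processes in
$\mathcal X_T$ with drift in $L^2(\Omega\times(0,T);H_{-1})$; see \cite{kr}.
For sufficiency we also need

\medskip\noindent\textbf{(A2)} \emph{$A^{-1}$ is compact.}

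\medskip\noindent In that case $-\mu_n$ denote the eigenvalues of $A$.

\section{The dual equation}

The equation dual to \eqref{sde} is
\begin{equation}\label{bsde}
dY_t=-(AY_t+C^*Z_t)\,dt+Z_t\,dW_t,\qquad Y_T=\xi\in L^2(\Omega,\mathcal F_T;H).
\end{equation}
It has a unique adapted solution with $Y\in\mathcal X_T$ and
$Z\in L^2(\Omega\times(0,T);H^\Xi)$. The same is true for deterministic,
bounded, strongly measurable coefficients $A(t)\in\mathcal L(H_1,H_{-1})$ and
$C(t)\in\mathcal L(H_1,H^\Xi)$ such that, for some $\delta>0$,
\begin{equation}\label{coer}
2\ip{A(t)x}{x}+|C(t)x|^2\le-\delta|x|_1^2+K|x|^2 .
\end{equation}
This is the standard variational theory \cite{be,dm}. Its Galerkin proof does
not depend on the dimension of the noise: the a priori estimate comes from
\eqref{coer} and $2\ip{Z}{CY}\le(1-\eta)|Z|^2+(1-\eta)^{-1}|CY|^2$ with $\eta$
small. If $X$ solves the forward equation on $[t,T]$, It\^o's formula gives
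\begin{equation}\label{dual}
\Ex\ip{X_T}{Y_T}=\Ex\ip{X_t}{Y_t}+\Ex\int_t^T\ip{u_s}{B^*Y_s}\,ds .
\end{equation}

\begin{definition}
A solution of \eqref{bsde} is \emph{unobservable} if $B^*Y=0$ on $[0,T]$. We
denote by $N_T\subset\Ker B^*$ the space of initial values $Y_0$ of such
solutions. These spaces decrease with $T$, and we let $N$ be the closure of
$\bigcup_{T>0}N_T$.
\end{definition}

The first statement is the usual duality; compare \cite[Proposition 2]{g2}.

\begin{proposition}\label{p1}
Equation \eqref{sde} is approximately controllable at time $T$ if and only if
every unobservable solution on $[0,T]$ is zero. Moreover,
$\inf_u\Ex|X_T^{x,u}|^2=0$ if and only if $x\perp N_T$.
\end{proposition}

\begin{proof}
By \eqref{dual}, $\xi$ is orthogonal to all the $X_T^{0,u}$ exactly when the
solution of \eqref{bsde} is unobservable. This proves the first assertion. The
infimum vanishes exactly when $X_T^{x,0}$ is orthogonal to all such $\xi$, and
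$\Ex\ip{X_T^{x,0}}{\xi}=\ip{x}{Y_0}$.
\end{proof}

\begin{proposition}\label{p2}
If $(Y,Z)$ is unobservable, then almost surely $Y_t\in N$ for all $t$, and
$Z_t\in N^\Xi$ for almost all $t$.
\end{proposition}

\begin{proof}
\step{1} Let $x\perp N$, $t<T$ and $O\in\mathcal F_t$. Apply Proposition
\ref{p1} to the Wiener process $W_{t+\cdot}-W_t$. It gives controlled
trajectories $X^n$ on $[t,T]$ with $X_t^n=x$ and $X_T^n\to0$ in mean square.
The processes $1_OX^n$ are controlled trajectories too, so \eqref{dual} yields
$\Ex[1_O\ip{x}{Y_t}]=0$. By separability and continuity, $Y$ takes its values
in $N$.

\step{2} Some care is needed for $Z$, because the drift $f=-AY-C^*Z$ only lies
in $H_{-1}$. Fix $k$ and put
\[
Q_t^h=h^{-1}\Ex\big[(Y_{t+h}-Y_t)(\beta^k_{t+h}-\beta^k_t)\,\big|\,\mathcal F_t\big]\in N
\]
for $t\le T-h$, and $Q^h_t=0$ otherwise. For almost every $t\le T-h$, the
Cauchy--Schwarz inequality and It\^o's formula give
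\[
\Ex|Q_t^h|^2\le\frac1h\Ex|Y_{t+h}-Y_t|^2
\le\frac1h\Ex\int_t^{t+h}\big(2|f_s|_{-1}^2+|Y_s|_1^2+|Y_t|_1^2+|Z_s|^2\big)ds .
\]
Hence $(Q^h)$ is bounded in $L^2(\Omega\times(0,T);H)$. On the other hand,
\[
\Ex\Big|Q_t^h-\Ex\Big[\frac1h\int_t^{t+h}Z_s\omega_k\,ds\,\Big|\,\mathcal F_t\Big]\Big|_{-1}^2
\le\Ex\int_t^{t+h}|f_s|_{-1}^2\,ds ,
\]
so $Q^h\to Z\omega_k$ in $L^2(\Omega\times(0,T);H_{-1})$ as $h\to0$. The
convergence therefore holds weakly in $L^2(\Omega\times(0,T);H)$, and
$Z\omega_k$ is $N$-valued.
\end{proof}

\section{A necessary and sufficient condition for approximate controllability}

We adapt the terminology of \cite{bqt}.

\begin{definition}
(i) A finite dimensional space $E\subset H_1$ is \emph{strictly invariant} if
$AE\subset E+C^*E^\Xi$. We denote by $\mathcal E$ the closed span in $H$ of the
strictly invariant subspaces of $\Ker B^*$.

(ii) We denote by $\mathcal S$ the smallest closed subspace $S\subset H$ which
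contains $\Ran B$ and satisfies
\begin{equation}\label{cond}
x\in S\cap H_2,\quad Cx\in S^\Xi\quad\Longrightarrow\quad Ax\in S .
\end{equation}
\end{definition}

The space $\mathcal S$ exists because \eqref{cond} is preserved by
intersections. The \emph{matrix Hautus test} is the following condition.

\medskip\noindent\textbf{(H)} \emph{For all $n\ge1$ and all real $n\times n$
matrices $M,\Lambda_k$ with $\sum_k|\Lambda_k|^2<\infty$, the only linear map
$P:\R^n\to H_1$ such that}
\begin{equation}\label{hautus}
AP+\sum_kC_k^*P\Lambda_k=PM,\qquad B^*P=0
\end{equation}
\emph{is $P=0$.}

\medskip The range of a solution of \eqref{hautus} is strictly invariant.
Conversely, a basis of a strictly invariant subspace of $\Ker B^*$ defines a
solution of \eqref{hautus}. So (H) means that $\mathcal E=\{0\}$. For $n=1$ and
one Brownian motion it gives \eqref{scalar} for all real $\lambda$ and $\alpha$.

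\begin{theorem}\label{nec}
Under (A1) we have, for every $T>0$,
\begin{equation}\label{chain}
\mathcal E\subset\overline{N_T}\subset N\subset\mathcal S^\perp .
\end{equation}
In particular, approximate null-controllability at a single time implies (H),
and $\mathcal S=H$ implies approximate controllability at every time.
\end{theorem}

\begin{proof}
Let $P$ satisfy \eqref{hautus}, and solve
$d\zeta=-M\zeta\,dt+\sum_k\Lambda_k\zeta\,d\beta^k$ in $\R^n$ from any
$\zeta_0$. Then
\begin{equation}\label{finite}
Y_t=P\zeta_t,\qquad Z_t\omega_k=P\Lambda_k\zeta_t
\end{equation}
is an unobservable solution on every interval. This proves the first inclusion.

Next let $x\in N^\perp\cap H_2$ with $Cx\in(N^\perp)^\Xi$. For an unobservable
solution, Proposition \ref{p2} gives $\ip{x}{Y}=0$ and $\ip{Cx}{Z}=0$. Testing
\eqref{bsde} against $x$, we find $\ip{Ax}{Y}=0$, so that $Ax\perp N$. Thus
$N^\perp$ satisfies \eqref{cond}, and it contains $\Ran B$. This proves the
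last inclusion. The remaining assertions follow from Propositions \ref{p1} and
\ref{p2}.
\end{proof}

We prove the converse under any one of the following hypotheses.

\medskip\noindent\textbf{(B1)} \emph{There are $c\in\Xi$ and a finite rank
operator $C'\in\mathcal L(H_1,H^\Xi)$ such that
$(Cx)\omega=\ip{c}{\omega}x+(C'x)\omega$ for $x\in H_1$, $\omega\in\Xi$.}

\medskip\noindent\textbf{(B2)} \emph{$B$ has finite rank,
$\Ran B\subset\bigcap_sH_s$, and Carleman's condition holds:}
\[
\sum_{k\ge1}\|A^kB\|^{-1/(2k)}=\infty .
\]

\noindent\textbf{(B3)} \emph{$B$ has finite rank and, for some $\tau_0>0$, the
operator $e^{-\tau_0L}Ce^{\tau_0L}$, defined on finite combinations of
eigenvectors of $A$, extends to an element of $\mathcal L(H_1,H^\Xi)$.}

\begin{remark}\label{r1}
1. Hypothesis (B1) puts no restriction on $B$, and (B2) puts none on $C$ beyond
(A1).

2. Carleman's condition holds if $e^{\tau L}B$ is bounded for some $\tau>0$,
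because then $\|A^kB\|\le K(2k/\tau)^{2k}$.

3. Hypothesis (B3) requires no smoothness of $\Ran B$. Its condition on $C$
holds if $C$ commutes with $e^{-\tau_0L}$. It also holds for $A=\Delta-I$ on a
flat torus, with finitely many Brownian motions, if the $C_k$ are differential
operators of order at most one with real analytic coefficients. Indeed, the
Fourier coefficients of these functions decay exponentially and the symbol of
$L$ is Lipschitz.
\end{remark}

\begin{theorem}\label{main}
Assume (A1), (A2) and one of (B1), (B2), (B3). Then $\overline{N_T}=N=\mathcal E$
for every $T>0$. Hence a state can be steered approximately to zero in time $T$
if and only if it is orthogonal to $\mathcal E$, and the following are
equivalent:
\begin{enumerate}
\item[(i)] equation \eqref{sde} is approximately controllable at every time;
\item[(ii)] equation \eqref{sde} is approximately null-controllable at some time;
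\item[(iii)] the matrix Hautus test (H) holds.
\end{enumerate}
Under (B2) we have in addition $\mathcal E=\mathcal S^\perp$, so that
(i)--(iii) are equivalent to $\mathcal S=H$.
\end{theorem}

The proof rests on two propositions, which are established afterwards. Let
$V\subset H$ be a closed subspace and let $F\subset H_{-1}$ be finite
dimensional. A finite dimensional space $E\subset V\cap H_1$ is called
\emph{$(V,F)$-invariant} if $AE\subset E+F$. A sum of two such spaces is again
one, so their union is a vector space, which we denote by $\mathcal R(V,F)$.

\begin{proposition}\label{p3}
Assume (A2). Let $y\in C([0,T];H)\cap L^2(0,T;H_1)$ solve $y'=Ay+\gamma$ with
$\gamma\in L^2(0,T;F)$. If $y$ takes its values in $V$, then it takes its
values in the closure of $\mathcal R(V,F)$ in $H$.
\end{proposition}

Under (B2) we write $\mathcal K=\spn\{A^kBu:k\ge0,\ u\in U\}$.

\begin{proposition}\label{p4}
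Assume (A2), and suppose that $C$ extends boundedly to $H_\theta$ for some
$\theta\in[0,1]$. Let $D$ be a vector space with
$\Ran B\subset D\subset H_\theta$, let $S$ be its closure in $H$, and put
$D_0=\{x\in D:Cx\in S^\Xi\}$. Suppose that
\[
\dim D/D_0<\infty,\qquad D_0\subset H_2,\qquad AD_0\subset D .
\]
Suppose also that either $\dim D<\infty$, or (B2) holds and
$D\subset\mathcal K$. Then $S^\perp\subset\mathcal E$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{chain} and Propositions \ref{p1} and \ref{p2}, it is enough to show
that $N\subset\mathcal E$, and that $\mathcal S^\perp\subset\mathcal E$ under
(B2).

\step{1} The case (B1).

The space $F=C'^*N^\Xi$ is finite dimensional, and $C^*z=zc+C'^*z$. Let $(Y,Z)$
be unobservable on $[0,T]$. As in \cite{g2}, we multiply by a stochastic
exponential, $\Gamma_t=\exp(\ip{c}{W_t}-|c|^2t/2)$. The drift of $\Gamma Y$ is
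$-\Gamma(AY+C'^*Z)$. Its local martingale part is a martingale by the
Burkholder--Davis--Gundy inequality, because $\sup_t\Gamma_t\in L^2(\Omega)$.
By Proposition \ref{p2}, the function $y(t)=\Ex[\Gamma_{T-t}Y_{T-t}]$ satisfies
the hypotheses of Proposition \ref{p3} with $V=N$. Since $y(T)=Y_0$, it follows
that $\mathcal R(N,F)$ is dense in $N$.

The finite rank operators with range in $\mathcal R(N,F)$ are then dense in
$N^\Xi$. Their image under $C'^*$ is a dense subspace of $F$, hence all of $F$.
So $F=C'^*E_0^\Xi$ for some $(N,F)$-invariant space $E_0$. Every
$(N,F)$-invariant space $E\supset E_0$ satisfies
\[
AE\subset E+C'^*E^\Xi=E+C^*E^\Xi
\]
and lies in $\Ker B^*$. Therefore $\mathcal R(N,F)\subset\mathcal E$, and
$N\subset\mathcal E$.

\step{2} The case (B2).

For a polynomial $p(s)=\sum s^kp_k$ with coefficients in $\Ran B$, put
$\pi p=\sum A^kp_k$ and $\sigma p=(p-p(0))/s$. Call a vector space $\mathcal Q$
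of such polynomials \emph{good} if it contains the constants and
\[
\sigma\mathcal Q\subset\mathcal Q,\qquad\pi\mathcal Q\subset\mathcal S,\qquad
C\pi\sigma\mathcal Q\subset(\overline{\pi\mathcal Q})^\Xi .
\]
The constants form a good space, and any sum of good spaces is good. Let
$\mathcal Q$ be the largest good space. We check the hypotheses of Proposition
\ref{p4} for $D=\pi\mathcal Q\subset\mathcal K$ and $\theta=1$.

Let $x=\pi p\in D_0$, with $p\in\mathcal Q$. By \eqref{cond},
$\pi(sp)=Ax\in\mathcal S$. Since $\sigma(sp)=p$, the space $\mathcal Q+\R\,sp$
is good. Hence $sp\in\mathcal Q$ and $Ax\in D$.

Let $d=\dim\Ran B$. The elements of $\mathcal Q$ of degree at most $n$ form a
finite dimensional space, on which $\sigma$ acts with a kernel of dimension
$d$. Any $d+1$ elements of $\mathcal Q$ are therefore dependent modulo
$\sigma\mathcal Q$. As $\pi\sigma\mathcal Q\subset D_0$, we get
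$\dim D/D_0\le d$. Proposition \ref{p4} now gives
$\mathcal S^\perp\subset D^\perp\subset\mathcal E$.

\step{3} The case (B3).

We reduce it to Step 2 by a time dependent analytic weight. This device comes
from \cite{ft}; for analytic estimates of backward stochastic equations see
\cite{lw1}.

Put $C^{(\tau)}=e^{-\tau L}Ce^{\tau L}$. On the complexified space, the norm
$(a|x|_1^2+a'|x|^2)^{1/2}$ is invariant under $e^{itL}$. The three lines
theorem, applied for $x$ a finite combination of eigenvectors, thus gives
\[
|C^{(\tau)}x|^2\le K^{\tau/\tau_0}\big(a|x|_1^2+a'|x|^2\big),\qquad0\le\tau\le\tau_0 ,
\]
with $K\ge1$. Choose $\tau_1\in(0,\tau_0]$ with $aK^{\tau_1/\tau_0}<2$. Let
$(Y,Z)$ be unobservable on $[0,T]$, and let $\tau:[0,T]\to[0,\tau_1]$ be a
smooth function, equal to $\tau_1$ on $[0,T/2]$ and to $0$ at $T$. The
coefficients $A-\tau'(t)L$ and $C^{(\tau(t))}$ are strongly continuous and
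satisfy \eqref{coer}. Let $(\widetilde Y,\widetilde Z)$ solve the corresponding
backward equation with final value $Y_T$. We have
\begin{equation}\label{inter}
e^{-\tau L}C^{(\tau)*}=C^*e^{-\tau L}.
\end{equation}
Testing against eigenvectors, we see that
$e^{-\tau(t)L}(\widetilde Y_t,\widetilde Z_t)$ solves \eqref{bsde}. By
uniqueness it equals $(Y_t,Z_t)$.

On $[0,T/2]$, the pair $(\widetilde Y,\widetilde Z)$ is thus an unobservable
solution for the triple $(A,e^{-\tau_1L}B,C^{(\tau_1)})$. This triple satisfies
(A1), (A2) and, by Remark \ref{r1}, (B2). By Step 2, $\widetilde Y_0$ lies in
the closed span of its strictly invariant subspaces contained in
$\Ker B^*e^{-\tau_1L}$. By \eqref{inter}, $e^{-\tau_1L}$ maps these to strictly
invariant subspaces of $\Ker B^*$ for the original equation. Hence
$Y_0\in\mathcal E$.
\end{proof}

It remains to prove the two propositions. We complexify all spaces and extend
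$\ip{\cdot}{\cdot}$ bilinearly. By (A2), $R(\lambda)=(\lambda-A)^{-1}$ is a
meromorphic function with values in $\mathcal L(H_{-1},H_1)$. Let $\mathfrak M$
be the field of meromorphic functions generated by the constants and by the
functions $\ip{x}{R(\cdot)f}$, with $x\in H$ and $f\in H_{-1}$.

\begin{lemma}\label{l1}
An entire function $\Phi\in\mathfrak M$ satisfies
$|\Phi(\lambda)|\le Ke^{K|\lambda|^{1/2}}$. If it also tends to $0$ along two
distinct rays from the origin, then $\Phi=0$. In particular,
$e^{-\lambda T}\notin\mathfrak M$ for $T>0$.
\end{lemma}

\begin{proof}
Each $\ip{x}{R(\lambda)f}$ is a linear combination of nonzero functions
$m(\lambda)=\sum c_n/(\lambda+\mu_n)$ with $c_n\ge0$ and
$\sum c_n/\mu_n<\infty$. Such a function maps $\Cc\setminus(-\infty,0]$ into
itself. There, $q=(1+\sqrt m)^{-1}$ is bounded and $m=(1-q)^2/q^2$. So every
element of $\mathfrak M$ is a quotient of bounded holomorphic functions in the
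slit plane.

Krein's theorem \cite[Lecture 16]{le} states that an entire function which is
such a quotient in both the upper and the lower half-plane has exponential
type. Applying it to $\zeta\mapsto\Phi(-\zeta^2)$ gives the bound. Two distinct
rays cut the plane into sectors of opening less than $2\pi$. In each of them
the Phragm\'en--Lindel\"of principle applies to functions of order at most
$1/2$. Hence $\Phi$ is bounded, and so it is zero.
\end{proof}

Let $e_1,\dots,e_r\in H$ and $g_1,\dots,g_r\in H_{-1}$ be real vectors. Suppose
that the matrix $G(\lambda)=(\ip{e_i}{R(\lambda)g_j})_{i,j}$ satisfies
$\det G\not\equiv0$. For $f\in H_{-1}$ we define
\begin{equation}\label{r0}
R_0(\lambda)f=R(\lambda)\Big(f-\sum_jw_j(\lambda)g_j\Big),\qquad
w(\lambda)=G(\lambda)^{-1}\big(\ip{e_i}{R(\lambda)f}\big)_i .
\end{equation}
For $r=0$ this means $R_0=R$ and $\det G=1$. We have
$\ip{e_i}{R_0(\lambda)f}=0$ and, for $x\in H$,
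\begin{equation}\label{border}
\det G\cdot\ip{x}{R_0f}=\det\begin{pmatrix}G&(\ip{e_i}{Rf})_i\\
(\ip{x}{Rg_j})_j&\ip{x}{Rf}\end{pmatrix}.
\end{equation}
In particular $\ip{x}{R_0f}\in\mathfrak M$. A radius $\rho>0$ is \emph{regular}
if the circle $|\lambda|=\rho$ contains no eigenvalue of $A$ and no zero of
$\det G$. For regular $\rho$ and integers $k\ge0$, put
\[
I_{\rho,k}f=\frac1{2\pi i}\int_{|\lambda|=\rho}\lambda^kR_0(\lambda)f\,d\lambda .
\]

\begin{lemma}\label{l2}
Suppose that $g_1,\dots,g_r\in F$, that $f$ is real, and that $R_0(\cdot)f$
takes its values in $V_\Cc$. Then all the $I_{\rho,k}f$ belong to
$\mathcal R(V,F)$. If $h\in H$ is orthogonal to all of them, then
$\ip{h}{R_0(\cdot)f}$ is entire.
\end{lemma}

\begin{proof}
The vectors $I_{\rho,k}f$ are real by conjugation symmetry, and they lie in
$V\cap H_1$. For fixed $\rho$, they are combinations of the finitely many
coefficients of the principal parts of $R_0f$ in the disc. So they span a
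finite dimensional space. Since $AR_0f=\lambda R_0f-f+\sum w_jg_j$, we have
$AI_{\rho,k}f-I_{\rho,k+1}f\in F$, and this space is $(V,F)$-invariant.
Finally, a meromorphic function whose integrals against all polynomials along a
circle vanish has no pole inside the circle.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
Write $\mathcal R=\mathcal R(V,F)$.

\step{1} Choose $e_i\in V^\perp$ and $g_j\in F$ with $\det G\not\equiv0$ and
with $r\le\dim F$ as large as possible. Let $f\in F$. By maximality,
\eqref{border} vanishes for every $x\in V^\perp$, so
$R_0(\lambda)f\in V_\Cc$. Also $(\lambda-A)R_0(\lambda)f\in F_\Cc$. The real
and imaginary parts of $R_0(\lambda)f$ therefore span a $(V,F)$-invariant
space. Thus, for $\lambda$ outside a discrete set,
\begin{equation}\label{rf}
R_0(\lambda)F_\Cc\subset\mathcal R_\Cc .
\end{equation}

\step{2} Let $\widehat y(\lambda)=\int_0^Te^{-\lambda t}y(t)\,dt\in V_\Cc$, and
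define $\widehat\gamma$ in the same way. Then
\[
(\lambda-A)\widehat y=y(0)-e^{-\lambda T}y(T)+\widehat\gamma .
\]
Since $\ip{e_i}{\widehat y}=0$, applying $R_0(\lambda)$ to the right side
returns $\widehat y$. By \eqref{rf}, every $h\perp\mathcal R$ satisfies
\begin{equation}\label{lap}
\ip{h}{\widehat y(\lambda)}=\Phi_0(\lambda)-e^{-\lambda T}\Phi_T(\lambda),
\qquad\Phi_t=\ip{h}{R_0(\cdot)y(t)}\in\mathfrak M .
\end{equation}
If $h\in V^\perp$, the left side is zero. As $e^{-\lambda T}\notin\mathfrak M$,
both $\Phi_T$ and $\Phi_0$ vanish. Hence $R_0y(0)$ and $R_0y(T)$ take their
values in $V_\Cc$.

\step{3} Now let $h\perp\mathcal R$ be arbitrary. By Lemma \ref{l2}, $\Phi_0$
and $\Phi_T$ are entire. On the rays $\arg\lambda=\pm\pi/4$ we have
$\widehat y\to0$, and $e^{-\lambda T}\Phi_T\to0$ by the bound in Lemma
\ref{l1}. So \eqref{lap} and the same lemma give $\Phi_0=0$. Then
\[
\Phi_T(\lambda)=-\int_0^Te^{\lambda(T-t)}\ip{h}{y(t)}\,dt
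\]
tends to $0$ on the rays $\arg\lambda=\pm3\pi/4$, and $\Phi_T=0$ as well. By
uniqueness of the Laplace transform, $\ip{h}{y(t)}=0$ for all $t\in[0,T]$.
\end{proof}

Carleman's condition enters only through the next lemma.

\begin{lemma}\label{l3}
Assume (B2). Let $\Phi$ be a linear combination of nonempty products of
functions $\ip{x}{R(\cdot)f}$, with $x\in\mathcal K$ and $f\in H_{-1}$. If
$\Phi(\lambda)=O(\lambda^{-n})$ as $\lambda\to+\infty$ for every $n$, then
$\Phi=0$.
\end{lemma}

\begin{proof}
We may assume $B\ne0$. Let $m_j$ be the Hilbert--Schmidt norm of $L^jB$. This
sequence is nondecreasing and logarithmically convex, and
$\sum m_j^{-1/j}=\infty$. Carleman's inequality then gives
$\sum m_j/m_{j+1}=\infty$.

Consider the smooth functions $\varphi$ on $[0,\infty)$ for which there are $K$
and $p$ with
\begin{equation}\label{qa}
|\varphi^{(j)}(t)|\le K^{j+1}m_{j+p}\,e^{Kt}\qquad(j\ge0,\ t\ge0).
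\end{equation}
By the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{ho}, such a function is
zero if all its derivatives vanish at $0$. These functions form a vector space.
It is closed under convolution, because
\[
(\varphi*\psi)^{(j)}=\sum_{i<j}\varphi^{(i)}(0)\psi^{(j-1-i)}+\varphi^{(j)}*\psi,
\qquad m_{i+p}\,m_{j-1-i+p}\le m_p\,m_{j+p}.
\]
For $\kappa>0$ we have
\[
\ip{x}{R(\kappa^2)f}=\int_0^\infty e^{-\kappa t}\ip{\sin(tL)x}{L^{-1}f}\,dt ,
\]
and $\ip{\sin(tL)x}{L^{-1}f}$ satisfies \eqref{qa} when $x\in\mathcal K$. Hence
$\Phi(\kappa^2)$ is, for large $\kappa$, the Laplace transform of a function
$\varphi$ satisfying \eqref{qa}. Integration by parts gives the asymptotic
expansion $\sum\varphi^{(j)}(0)\kappa^{-j-1}$. So all the $\varphi^{(j)}(0)$
vanish, and $\varphi=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p4}]
Put $V=S^\perp\subset\Ker B^*$. Let $e_1,\dots,e_r$ be a basis of a complement
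of $D_0$ in $D$, and let $\Pi:D\to D_0$ be the associated projection. The
orthogonal complement of $S^\Xi$ is $V^\Xi$. By the definition of $D_0$, the
projections of the $Ce_i$ on $V^\Xi$ are linearly independent. For
$z=(z_1,\dots,z_r)\in(V^\Xi)^r$ put $J(z)=(\ip{Ce_i}{z_j})_{i,j}$. We can choose
$z^0$ with $J(z^0)=I$, and then $\varepsilon>0$ such that $J$ is invertible on
\[
\mathcal B=\{z\in(V^\Xi)^r:|z-z^0|\le\varepsilon\}.
\]
For $z\in\mathcal B$, let $g_j=C^*z_j\in H_{-\theta}$ and
$F_z=\spn\{g_1,\dots,g_r\}$. Note that $\ip{x}{g_j}=0$ for $x\in D_0$. In the
first three steps we fix $z\in\mathcal B$ and $v\in V$.

\step{1} Formula \eqref{r0} is well defined for these $e_i$ and $g_j$, and
\begin{equation}\label{lim}
\lambda R_0(\lambda)v\to v\quad\text{in }H\qquad
\text{as }|\lambda|\to\infty,\ \operatorname{Re}\lambda\ge0 .
\end{equation}

Indeed, $|\lambda+\mu_n|\ge|\lambda|^s\mu_n^{1-s}$ for such $\lambda$ and
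$0\le s\le1$. We expand in eigenvectors and use dominated convergence. First,
$\lambda G(\lambda)\to J(z)$, so $\det G\not\equiv0$. Second, since $v\perp e_i$
and $e_i\in H_\theta$,
\[
\lambda\ip{e_i}{R(\lambda)v}=\ip{e_i}{AR(\lambda)v}=o(|\lambda|^{-\theta/2}).
\]
Hence $w(\lambda)=o(|\lambda|^{-\theta/2})$. Third,
$|\lambda R(\lambda)g_j|\le|\lambda|^{\theta/2}|g_j|_{-\theta}$. Together with
$\lambda R(\lambda)v\to v$, this proves \eqref{lim}.

\step{2} The function $R_0(\cdot)v$ takes its values in $V_\Cc$.

Put $\ell_\lambda(x)=\ip{x}{R_0(\lambda)v}$ for $x\in D$. Then
$\ell_\lambda(e_i)=0$. For $x\in D_0$ we have
\[
\ell_\lambda(\lambda x-Ax)=\Big\langle x,v-\sum_jw_jg_j\Big\rangle=0 .
\]
Consequently $\ell_\lambda=\lambda^{-1}\ell_\lambda\circ A\Pi$ on $D$. If
$\dim D<\infty$, this forces $\ell_\lambda=0$ for large $\lambda$, and hence
identically. In the other case we iterate the identity and use \eqref{lim}:
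\[
\ell_\lambda(x)=\lambda^{-n}\ell_\lambda\big((A\Pi)^nx\big)=O(\lambda^{-n}),
\qquad\lambda\to+\infty .
\]
Lemma \ref{l3} applies to the determinant in \eqref{border} and gives
$\ell_\lambda(x)\equiv0$ again.

\step{3} The vector $v$ is in the closed span of the vectors $I_{\rho,k}v$, and
these belong to $\mathcal R(V,F_z)$.

The second assertion is Lemma \ref{l2}. If $h$ is orthogonal to all the
$I_{\rho,k}v$, then $\ip{h}{R_0(\cdot)v}$ is entire. It vanishes by \eqref{lim}
and Lemma \ref{l1}. Using \eqref{lim} once more, we get $\ip{h}{v}=0$.

In particular, $\mathcal R(V,F_z)$ is dense in $V$ for every $z\in\mathcal B$.
If $r=0$, then $F_z=\{0\}$ and the proof is finished. We assume $r\ge1$ from
now on.

\step{4} There is $z\in\mathcal B$ whose entries $z_j$ have finite rank and
range in $\mathcal R(V,F_z)$.

Give $\mathcal B$ the weak topology, for which it is compact and metrizable,
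and write $I^z_{\rho,k}$ to show the dependence on $z$. The operator
$A^{-1}C^*:H^\Xi\to H$ is compact by (A2). On a circle that avoids the spectrum
of $A$, the operators $AR(\lambda)$ are uniformly bounded on $H$. So
$R(\lambda)C^*z_j\in H$ and $G(\lambda)$ depend continuously on $z$, in norm
and uniformly on that circle. It follows that a radius $\rho$ which is regular
for $\bar z$ stays regular in a neighbourhood of $\bar z$, and that
$z\mapsto I_{\rho,k}^zv\in H$ is norm continuous there.

Fix $\bar z\in\mathcal B$. Approximate each $z_j^0$ by a finite sum of rank one
operators $\ip{\omega}{\cdot}\,v$ with $v\in V$, and apply Step 3 at $\bar z$.
We obtain an $r$-tuple $\Psi_{\bar z}(z)$ whose entries are fixed finite
combinations of operators $\ip{\omega}{\cdot}\,I^z_{\rho,k}v$, and such that
$|\Psi_{\bar z}(\bar z)-z^0|<\varepsilon$. On some open neighbourhood of
$\bar z$, the map $\Psi_{\bar z}$ is defined, continuous and $\mathcal B$-valued.

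Cover $\mathcal B$ by finitely many such neighbourhoods, with associated maps
$\Psi_l$, and take a subordinate continuous partition of unity $(\chi_l)$. Then
$\Psi=\sum_l\chi_l\Psi_l$ maps the compact convex set $\mathcal B$ continuously
into itself. The entries of $\Psi(z)$ have finite rank and range in
$\mathcal R(V,F_z)$. The Schauder--Tychonoff theorem gives a point $z=\Psi(z)$,
which has the required property.

\step{5} Conclusion.

For this $z$ there is a $(V,F_z)$-invariant space $E_0$ with $z_j\in E_0^\Xi$
for all $j$. Then $F_z\subset C^*E_0^\Xi$. Every $(V,F_z)$-invariant space
containing $E_0$ is therefore a strictly invariant subspace of $\Ker B^*$. Hence
$\mathcal R(V,F_z)\subset\mathcal E$, and $V\subset\mathcal E$ by Step 3.
\end{proof}

The proof of Theorem \ref{main} is complete. We record two explicit
consequences. The first says that a single smooth control works only if the
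noise operator is triangular with respect to $b,Ab,A^2b,\dots$

\begin{corollary}\label{c1}
Assume (A1), (A2) and (B2), with $U=\R$ and $Bu=ub$. Put
$\mathcal K_k=\spn\{b,\dots,A^kb\}$. For any $T>0$, equation \eqref{sde} is
approximately controllable at time $T$ if and only if no eigenvector of $A$ is
orthogonal to $b$ and $CA^kb\in\mathcal K_k^\Xi$ for all $k\ge0$.
\end{corollary}

\begin{proof}
The first condition is part of (H). If the second fails for the first time at
$k$, then $\mathcal K_k$ satisfies \eqref{cond}, so $\mathcal S\ne H$. Both are
thus necessary by Theorem \ref{main}. If both hold, then
$\mathcal K\subset\mathcal S$ by induction. For $h\perp\mathcal K$ we have
$\ip{b}{R(\lambda)h}=\lambda^{-n}\ip{A^nb}{R(\lambda)h}$ for all $n$. This
function vanishes by Lemma \ref{l3}. The eigenvalues are simple by the first
condition, and taking residues gives $h=0$. Hence $\mathcal S=H$.
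\end{proof}

\begin{corollary}\label{c2}
Assume (A1) and (A2). Let $C$ extend boundedly to $H_\theta$, with
$0\le\theta\le1$, and let $B$ have finite rank with $\Ran B\subset H_\theta$.
Suppose that $Cx\notin(\Ran B)^\Xi$ for every nonzero $x\in\Ran B$. Then, for
every $T>0$, the states that can be steered approximately to zero in time $T$
are exactly those of $\Ran B$.
\end{corollary}

\begin{proof}
Proposition \ref{p4} with $D=\Ran B$ and $D_0=\{0\}$ gives
$\Ker B^*\subset\mathcal E$. By \eqref{chain}, $\overline{N_T}=\Ker B^*$.
\end{proof}

\section{A minimal time for approximate controllability}

In this section $W$ is a one-dimensional Brownian motion. Together with Theorem
\ref{main}, the next result determines the bounded operators $C$ for which (H)
is sufficient for all $A$ and $B$ satisfying (A1) and (A2). They are exactly
those in (B1).

\begin{theorem}\label{sharp}
Let $C\in\mathcal L(H)$ be such that $C-cI$ has infinite rank for every
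$c\in\R$, and let $T_*\in(0,\infty]$. There are $A$ and $B\in\mathcal L(H)$
satisfying (A1), (A2) and (H) such that equation \eqref{sde} is approximately
controllable at every time $T>T_*$, and is not approximately null-controllable
at any time $T<T_*$.
\end{theorem}

\begin{proof}
\step{1} Construction of $A$ and $B$.

There is an orthonormal family $(\phi_n,\psi_n)_{n\ge0}$ with
\begin{equation}\label{family}
C^*\phi_n=c_n\phi_n+d_n\psi_n,\qquad|c_n|\le\|C\|,\quad d_n>0 .
\end{equation}
Indeed, the vectors orthogonal to $\phi_j,\psi_j,C\phi_j,C\psi_j$ for all $j<n$
form a space of finite codimension. If all its nonzero vectors were
eigenvectors of $C^*$, then $C^*$ would be scalar on it, contrary to the
hypothesis. Take for $\phi_n$ a unit vector of this space which is not an
eigenvector, and define the unit vector $\psi_n\perp\phi_n$ by \eqref{family}.

Let $\kappa=(e^{T_*}-1)^{-1}$, with $\kappa=0$ if $T_*=\infty$. Put
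$k_n=(1+\kappa n)^{1/2}$ and $\nu_n=2+n/2$. On the plane with basis
$(\phi_{n-1},\psi_n)$, $n\ge1$, define
\[
-A=\begin{pmatrix}\nu_{n-1}&k_nd_n\\k_nd_n&\nu_{n-1}+k_n^2d_n^2\end{pmatrix}
\ge(\nu_{n-1}-1)I .
\]
On the orthogonal complement of these planes, let $A$ be diagonal, with
eigenvalues $-1,-2,\dots$, in an orthonormal basis containing $\psi_0$. Let $B$
be the orthogonal projection whose kernel $V$ is the closed span of the
$\phi_n$. Then (A1) and (A2) hold.

\step{2} The unobservable solutions.

By Proposition \ref{p2}, such a solution has the form $Y=\sum Y^n\phi_n$,
$Z=\sum Z^n\phi_n$. Testing \eqref{bsde} against $\psi_n$ and $\phi_n$ gives,
with $Y^{-1}=0$,
\begin{equation}\label{tri}
Z^n=k_nY^{n-1},\qquad dY^n=(\nu_nY^n-c_nk_nY^{n-1})\,dt+k_nY^{n-1}\,dW .
\end{equation}
The other basis vectors impose no condition. This system is triangular, so
$Y_0$ determines the solution. Suppose that $Y_0\ne0$, and let $p$ be the first
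index with $Y_0^p\ne0$. For $\eta\in(0,1)$ and $K_\eta=\|C\|^2/\eta$, the
functions $q_n=\Ex|Y^n|^2$ satisfy
\[
|q_n'-(n+4)q_n-k_n^2q_{n-1}|\le K_\eta q_n+\eta k_n^2q_{n-1}.
\]
The corresponding equations
$q_n'=(n+4\pm K_\eta)q_n+(1\pm\eta)k_n^2q_{n-1}$, with $q_{p-1}=0$, are solved
by
\[
q_n^\pm(t)=q_p(0)\,e^{(p+4\pm K_\eta)t}\,
\frac{\big((1\pm\eta)(e^t-1)\big)^{n-p}}{(n-p)!}\prod_{j=p+1}^nk_j^2,\qquad n\ge p .
\]
By induction on $n$ we have $q_n\ge q_n^-$. If $Y_0=\phi_p$, we also have
$q_n\le q_n^+$. For $t>0$, the ratio $q^\pm_{n+1}(t)/q^\pm_n(t)$ tends to
$(1\pm\eta)\kappa(e^t-1)$.

\step{3} Conclusion.

If $T>T_*$, then $\sum q_n^-(T)=\infty$ for small $\eta$. So there is no
nonzero unobservable solution on $[0,T]$, and \eqref{sde} is approximately
controllable at time $T$.

If $T<T_*$, solve \eqref{tri} from $Y_0=\phi_0$. For small $\eta$ the upper
bound gives $\sum(n+1)\sup_{[0,T]}q_n<\infty$. Since $|Y|_1^2=\sum\nu_n|Y^n|^2$
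and $|Z|^2=\sum k_n^2|Y^{n-1}|^2$, the series define an unobservable solution
of \eqref{bsde}. Thus $\phi_0\in N_T$, and approximate null-controllability
fails.

Finally, if (H) failed, \eqref{finite} would give an unobservable solution on
$[0,\infty)$ with $Y_0\ne0$ and $\Ex|Y_t|^2\le Ke^{Kt}$. But $k_j\ge1$, so the
lower bound with $\eta=1/2$ gives
$\Ex|Y_t|^2\ge q_p(0)e^{-K_\eta t}\exp((e^t-1)/2)$, a contradiction.
\end{proof}

\begin{remark}
The finite rank of $B$ cannot be dropped from (B2) or (B3). Only the identity
$\Ker B^*=V$ was used above. We may therefore replace $B$ on $V^\perp$ by an
operator which is diagonal in the chosen basis, with positive entries so small
that $e^LB$ is bounded. If moreover $(\phi_n,\psi_n)$ is a basis of $H$ and
$C\phi_n=0$, $C\psi_n=e^{-n}\phi_n$, then $Ce^L$ is bounded too, because
$\|L\|=O(\sqrt n)$ on the $n$th plane. We make no claim about the sufficiency
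of (H) when $B$ has finite rank and none of (B1)--(B3) holds.
\end{remark}

We close with three examples. The first shows that the scalar test
\eqref{scalar} is not sufficient, and that matrices of every bounded range of
sizes are insufficient too, even when $B$ and $C$ have rank one.

\begin{example}
Let $A$ satisfy (A1) and (A2), let $Bu=ub$ with no eigenvector of $A$
orthogonal to $b$, and fix $n\ge2$. The vectors $A^{-j}b$ are linearly
independent. So there is $g\in H$ orthogonal to $A^{-1}b,\dots,A^{-n}b$ with
$\ip{g}{A^{-n-1}b}=1$. Put $Cx=\ip{g}{x}A^{-1}b$. Then $C^*A^{-n}g=g$, and
$\spn\{A^{-1}g,\dots,A^{-n}g\}$ is a strictly invariant subspace of $b^\perp$.
The equation is not approximately null-controllable at any time.

Now let $E\ne\{0\}$ be any strictly invariant subspace of $b^\perp$. There is a
linear map $M:E\to E$ with $Ay-My\in\R g$. The functionals
$f_j=\ip{A^{-j}b}{\cdot}$ on $E$ satisfy $f_0=0$ and $f_j\circ M=f_{j-1}$ for
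$1\le j\le n$. If $f_1$ were zero, then $C^*E=\{0\}$, and $E$ would contain an
eigenvector of $A$. Hence $f_1\ne0$, the functionals $f_1,\dots,f_n$ are
independent, and $\dim E\ge n$. So the test holds for all matrices of size less
than $n$.
\end{example}

\begin{example}
On a bounded domain $\mathcal O$, with Dirichlet conditions, consider the
equation of \cite[Example 1]{g2},
\[
dX=\big(\operatorname{div}(\mathbf a\nabla X)+u_tb\big)dt+c\cdot\nabla X\,dW .
\]
We assume that $\mathbf a$ is bounded, symmetric and uniformly elliptic, that
$\mathbf a\ge\alpha\,c\otimes c$ for some $\alpha>1/2$, and that
$0\ne b\in H_0^1(\mathcal O)$. The condition drawn in that example is that $b$
has no zero coefficient in an eigenbasis. Corollary \ref{c2}, with $\theta=1$,
gives more: unless $c\cdot\nabla b\in\R b$, only the multiples of $b$ can be
steered approximately to zero. If $c$ is a nonzero constant vector, the
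exception never occurs, as one sees by extending $b$ by zero and taking Fourier
transforms. In that case no such $b$ gives approximate null-controllability at
any time.
\end{example}

\begin{example}
On $(0,\pi)$, with Dirichlet conditions, consider
\[
dX=(\partial_x^2X+Bu_t)\,dt+(\cos x)X\,dW .
\]
Multiplication by $\cos x$ has no eigenvector. By Corollary \ref{c2}, with
$\theta=0$, no operator $B$ of rank one gives approximate null-controllability.
Two controls are enough. Let $b=e^{\cos x}\sin x$, let
$S_n=\{p(\cos x)\,b:\deg p\le n\}$, and take $\Ran B=S_1$. With $s=\cos x$,
\[
\partial_x^2\big(q(s)\sin x\big)=\big((1-s^2)q''-3sq'-q\big)\sin x .
\]
For $q=e^sp$, this shows that $A$ raises the degree of $p$ by exactly two. Thus
$CS_{n-1}\subset S_n$ and $S_n+AS_{n-1}=S_{n+1}$ for $n\ge1$. By induction
$\mathcal S$ contains every $S_n$, so $\mathcal S=H$. The equation is
approximately controllable at every time by Theorem \ref{nec}.
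\end{example}

\end{document}
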